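# Edge Deletion Preserves Representation Geometry with Linearly Many Edges in GCNs, but Not under Mean Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral sparsifiers preserve the Gram matrices of graph neural network (GNN) embeddings, but they reweight the edges they keep. Many pruning methods only delete edges and let the network renormalize by the new degrees. We determine how many edges must then be kept to preserve the Gram matrix to error $\varepsilon n$ for all bounded features.

The answer depends on the normalization. For the symmetric normalization of graph convolutional networks (GCNs), the worst case over $n$-node graphs is $n\exp(\Theta(\varepsilon^{-1}\log\varepsilon^{-1}))$ edges. For mean aggregation it is $n\exp((\log n)^{1-\Theta(\varepsilon^2)})$, which is $n^{1+o(1)}$ but exceeds $n$ times every power of $\log n$. The upper bounds hold simultaneously for all polynomial-filter networks. The lower bounds hold for one layer with one channel. The second rate comes from depth reduction in directed acyclic graphs, for which we show that Valiant's trade-off is optimal up to constant factors throughout its range.

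## 1 Introduction

The cost of a GNN layer grows with the number of edges, so graphs are often sparsified before use. Krishnagopal [11] asked whether sparsification preserves the geometry of the embedding matrix $Z$. For polynomial-filter networks with bounded node features, that paper shows that an $\varepsilon$-spectral sparsifier changes $Z$ by $O(\varepsilon\sqrt n)$ and $ZZ^\top$ by $O(\varepsilon n)$ in Frobenius norm. Such sparsifiers exist with $O(n/\varepsilon^2)$ weighted edges [3].

Methods such as DropEdge [14] use no weights. They pass a subgraph to the network, which divides by the degrees of that subgraph. We ask: *can renormalization take the place of reweighting?*

On a regular graph it can, because all edges may be sampled at one rate. On an irregular graph, sparse regions must keep most of their edges while dense regions should lose most of theirs. A node whose edges are sampled at different rates then aggregates its neighbors in the wrong proportions.

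We find the price of this conflict for the two standard operators, $D^{-1/2}AD^{-1/2}$ [10] and $D^{-1}A$ [8]. They have the same spectrum, yet only the first admits subgraphs of linear size.

**Contributions.**

- For GCN normalization, we show that $n\exp(\Theta(\varepsilon^{-1}\log\varepsilon^{-1}))$ edges are necessary and sufficient. An exponential dependence on $1/\varepsilon$ remains even if the features are known in advance.
- For mean aggregation, we show that $n\exp((\log n)^{1-\Theta(\varepsilon^2)})$ edges are necessary and sufficient.
- We prove a lower bound for depth reduction that matches Valiant's lemma up to constants.

**Relation to prior work.** The error measure and the layerwise perturbation argument come from [11]. The closest results on unweighted sparsification are those of Bansal, Svensson and Trevisan [2] and Lau and Zhou [13], following Anderson, Gu and Melgaard [1]. They approximate the combinatorial Laplacian up to an additive term $\varepsilon(D+d_{\rm avg}I)$. This settles our question for nearly regular graphs, but it does not control nodes whose degree is far below average. Jin et al. [9] sparsify the normalized adjacency matrix using the original degrees or new weights.

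Depth reduction goes back to Erdős, Graham and Szemerédi [6] and Valiant [16]. Schnitger [15] showed that a polynomial reduction in depth can require deleting a constant fraction of the arcs. Our dyadic graph is a variant of his. We need the fraction to depend linearly on the exponent, and we know no earlier proof of this. We also use the matrix rounding theorem of Kyng, Luh and Song [12] and the degree reduction of Blocki and Cinkoske [4].

## 2 Preliminaries and Main Results

### 2.1 Setup and Notation

Let $G$ be an unweighted undirected graph on $n\ge3$ nodes. As in a GCN, every node has a loop, so the adjacency matrix has $A_{ii}=1$. For a symmetric nonnegative matrix $w$ with positive row sums $d^w_i$, put
$$
(S_w)_{ij}=\frac{w_{ij}}{\sqrt{d^w_id^w_j}},\qquad (P_w)_{ij}=\frac{w_{ij}}{d^w_i},\qquad |w|=\sum_{i,j}w_{ij}.
$$
We write $d,S,P$ when $w=A$. Inequalities between vectors or matrices are entrywise.

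A **pruning** of $G$ is a symmetric $0/1$ matrix with $I\le\widetilde A\le A$. Its **size** $|\widetilde A|$ is $n$ plus twice its number of non-loop edges. Its degrees and operators are $\widetilde d,\widetilde S,\widetilde P$.

For $T\in\{S,P\}$, we consider the networks
$$
H^{(0)}=X,\qquad H^{(k+1)}=\sigma_k\bigl(p_k(T)H^{(k)}W_k\bigr),\qquad Z=H^{(K)}.
$$
Replacing $T$ by $\widetilde T$ defines $\widetilde H^{(k)}$ and $\widetilde Z$. We make the following assumptions.

**(A1) Polynomial filters.** Each $p_k$ is a real polynomial.

**(A2) Lipschitz nonlinearities.** Each $\sigma_k$ is Lipschitz, acts entrywise, and has $\sigma_k(0)=0$.

**(A3) Bounded weights.** $\|W_k\|_2\le B_W$. The widths are arbitrary.

**(A4) Bounded inputs.** Every row of $X$ has Euclidean norm at most $1$.

The letters $c,C$ denote positive absolute constants. The constant $C_{\rm net}$ depends only on $K$, the filters, the Lipschitz constants and $B_W$. Throughout, $0<\varepsilon\le\varepsilon_0$ for a small absolute $\varepsilon_0$, and logarithms are natural. We write $F_i$ for the $i$th row of a matrix $F$.

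### 2.2 Propagation Stability

We begin with a single propagation step.

**Theorem 1 (Propagation under pruning).** *Let $G$ be any graph.*

*(a) For every $b\in\mathbb R^n_{\ge0}$, there is a pruning of size at most $n\exp(C\varepsilon^{-1}\log\varepsilon^{-1})$ such that*
$$
\|(S-\widetilde S)F\|_F\le\varepsilon\|b\|_2\qquad\text{whenever }\|F_i\|_2\le b_i\text{ for all }i.
$$

*(b) For every probability vector $\nu$, there is a pruning of size at most $n\exp(C\varepsilon^{-2}(\log n)^{1-c\varepsilon^2})$ such that*
$$
\sum_i\nu_i\|((P-\widetilde P)F)_i\|_2^2\le\varepsilon^2\qquad\text{whenever }\|F_i\|_2\le1\text{ for all }i.
$$

For (a), we sacrifice an $\varepsilon^2$ fraction of the nodes as *ballast* and keep their degrees high. An edge to a ballast node raises the degree of its other endpoint but carries little signal, because it is divided by the square root of a large degree. These edges repair the normalization.

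Mean aggregation offers no such edges, since all retained neighbors count equally. For (b), we instead shorten the chains along which the constraints on sampling rates accumulate. The proofs are in Appendices A.2 and A.3.

### 2.3 Representation Stability

A suitable choice of $b$ or $\nu$ gives one pruning that serves all networks.

**Theorem 2 (Multilayer stability).** *Every graph has a pruning, of the size in Theorem 1(a) if $T=S$ and of the size in Theorem 1(b) if $T=P$, such that all networks and inputs satisfying (A1)–(A4) obey*
$$
\|Z-\widetilde Z\|_F\le C_{\rm net}\,\varepsilon\sqrt n,\qquad
\|ZZ^\top-\widetilde Z\widetilde Z^\top\|_F\le C_{\rm net}\,\varepsilon n.
$$

The pruning depends only on $G$, $T$ and $\varepsilon$, so it can be fixed before training. The proof is in Appendix A.4.

### 2.4 Representation Geometry

Our main result is that both sizes are optimal, even for the simplest network. Let $m_T(n,\varepsilon)$ be the least $m$ such that every $n$-node graph has a pruning of size at most $m$ with
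$$
\|ZZ^\top-\widetilde Z\widetilde Z^\top\|_F\le\varepsilon n\qquad\text{for }Z=\operatorname{ReLU}(TX)\text{ and all }X\text{ satisfying (A4)}.\tag{1}
$$

**Theorem 3 (Edges needed for Gram preservation).** *For $n\ge n_0(\varepsilon)$,*
$$
n\exp\bigl(c\,\varepsilon^{-1}\log\varepsilon^{-1}\bigr)\le m_S(n,\varepsilon)\le n\exp\bigl(C\varepsilon^{-1}\log\varepsilon^{-1}\bigr),
$$
$$
n\exp\bigl((\log n)^{1-C\varepsilon^2}\bigr)\le m_P(n,\varepsilon)\le n\exp\bigl((\log n)^{1-c\varepsilon^2}\bigr).
$$
*The lower bounds hold even if (1) is required only for one-channel inputs $X\in[0,1]^n$.*

Thus a GCN pruned to a large constant average degree $\bar d$ has optimal worst-case error $\Theta(\log\log\bar d/\log\bar d)$. With reweighting, the error is $O(\bar d^{-1/2})$. Under mean aggregation, even polylogarithmic average degree leaves a constant error.

Knowing the features does not remove the exponential cost for GCNs.

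**Proposition 1 (Known features).** *For $n\ge n_0(\varepsilon)$, there are a graph and a one-hot matrix $X\in\{0,1\}^{n\times3}$ with the following property. Every pruning that preserves the Gram matrix of $\operatorname{ReLU}(SXW)$ to Frobenius error $\varepsilon n$, for all $\|W\|_2\le1$, has size at least $ne^{c/\varepsilon}$.*

Both results are proved in Appendix A.6.

### 2.5 Depth Reduction

Valiant's lemma [16] says that deleting a $k/\ell$ fraction of the arcs reduces the depth of a directed acyclic graph (DAG) from $2^\ell$ to $2^{\ell-k}$. We apply it to the $O(\log n)$ scales of sampling rates in $G$, which explains the power of $\log n$ in Theorem 3. The lower bound needs the following converse.

**Proposition 2 (Depth reduction is expensive).** *For $N=2^\ell$, there is a DAG with $2N(\ell+1)$ arcs, parallel arcs allowed, such that for every $k\ge0$, deleting at most $kN$ arcs leaves a directed path on at least $e^{-8-18k}N$ vertices.*

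The proof is in Appendix A.5.

## 3 Conclusion

Renormalization can replace reweighting in a GCN at a cost that depends only on the accuracy. Under mean aggregation, the cost per node must grow with the graph. The normalization therefore decides whether an undirected graph can be pruned to linear size without losing its representation geometry.

**Limitations.** The bounds are worst-case and tight up to the constants in the exponents. We report no experiments, and the constants are not practical. The final rounding in Theorem 1(a) uses an existence theorem. The guarantees are averages over nodes, and the embeddings of ballast nodes can change substantially. We do not determine the optimal size when the features are known in advance.

## A Proofs

### A.1 Auxiliary bounds

We use four published results.

**(F1)** [12, Theorem 1.4] Let $\xi_e$ be independent, finitely supported real random variables, and let $u_e$ be vectors. Some outcome satisfies
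$$
\Bigl\|\sum_e(\xi_e-\mathbb E\xi_e)u_eu_e^\top\Bigr\|_2\le4\Bigl\|\sum_e\operatorname{Var}(\xi_e)(u_eu_e^\top)^2\Bigr\|_2^{1/2}.
$$

**(F2)** (Grothendieck's inequality; see [7].) If all rows of $F$ have norm at most $1$, then for every real matrix $Q$,
$$
\sum_i\|(QF)_i\|_2\le2\max_{x,x'\in\{\pm1\}^n}x^\top Qx'.
$$

**(F3)** For powers of two $64\le\rho\le s$, there is a simple $\rho$-regular bipartite graph with sides of size $s$ whose biadjacency matrix has second singular value at most $\rho/4$. We call it a *$\rho$-expander*. To obtain one, take a Ramanujan graph with sides of size $64s/\rho$ by repeated 2-lifts of $K_{64,64}$ [5], and replace each vertex by $\rho/64$ copies.

**(F4)** [4] Suppose a simple DAG with $m$ arcs retains a path on $L$ vertices after the deletion of any $e$ arcs. Then some DAG with at most $Cm$ vertices and in-degree at most $C$ retains a path on $L$ vertices after the deletion of any set of at most $e/4$ vertices.

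**Lemma 1 (Schur test).** *Let $Q\ge0$ and $t>0$. If $Q$ has row sums at most $\alpha t_i$ and column sums at most $\beta t_j$, then the matrix $(Q_{ij}/\sqrt{t_it_j})$ has operator norm at most $\sqrt{\alpha\beta}$.*

*Proof.* By Cauchy–Schwarz,
$$
\sum_{i,j} \frac{Q_{ij}x_iy_j}{\sqrt{t_it_j}}\le\Bigl(\sum_{i,j} \frac{Q_{ij}x_i^2}{t_i}\Bigr)^{1/2}\Bigl(\sum_{i,j} \frac{Q_{ij}y_j^2}{t_j}\Bigr)^{1/2}.\qquad∎
$$

In particular, $\|S_w\|_2\le1$.

**Lemma 2 (Majorants).** *For $f\ge0$ and $\gamma>0$, define the $\gamma$-majorant of $f$ in $w$ by*
$$
g=\min\Bigl\{1,\sum_{k\ge0}(1+\gamma)^{-k}P_w^kf\Bigr\}.
$$
*Then $\min\{1,f\}\le g\le1$ and $P_wg\le(1+\gamma)g$. For $p=1,2$,*
$$
\sum_id^w_ig_i^p\le(1+1/\gamma)^p\sum_id^w_if_i^p.
$$

*Proof.* The series $g'$ satisfies $P_wg'=(1+\gamma)(g'-f)$, and $P_wg\le\min\{1,P_wg'\}$. The last bound holds because $P_w$ is a contraction on $L^p(d^w)$. ∎

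**Lemma 3 (Rounding).** *Let $0\le w\le A$ be symmetric with positive degrees. Suppose $d^w_i\ge\varepsilon^{-2}$ whenever row $i$ of $w$ differs from row $i$ of $A$. Then some pruning has size at most $2|w|$ and satisfies $\|\widetilde S-S_w\|_2\le C\varepsilon$.*

*Proof.* Write $t=d^w$. For each edge $e=\{i<j\}$ with $w_{ij}<1$, let $\xi_e$ be Bernoulli with mean $w_{ij}$, and let $u_e=(e_i/\sqrt{t_i},\,e_j/\sqrt{t_j})\in\mathbb R^{2n}$. Then $\|u_e\|_2^2\le2\varepsilon^2$ and $\sum_ew_eu_eu_e^\top\preceq2I$. By (F1), some outcome has deviation at most $8\varepsilon$. Keep the edges it selects, all edges with $w_{ij}=1$, and all loops.

The off-diagonal blocks of the deviation matrix record the changes in the normalized entries. The diagonal blocks record the relative changes in the degrees. Loops contribute at most $\varepsilon^2$ to each. Hence the matrix $((\widetilde A-w)_{ij}/\sqrt{t_it_j})$ has norm at most $17\varepsilon$, and $|\widetilde d_i/t_i-1|\le17\varepsilon$. Normalizing by $\widetilde d$ instead of $t$ costs a further $O(\varepsilon)$. ∎

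The last lemma is used in both lower bounds.

**Lemma 4 (From Gram error to local error).** *Let $G_0$ consist of $M$ cells $V_v$ of size $s$, each adjacent to at most $\Delta$ other cells. Assume $Ms\le n$ and $T\mathbf1\ge\frac12$ on $G_0$. Let $G$ consist of $\lfloor n/(Ms)\rfloor$ copies of $G_0$ and isolated nodes. Suppose a pruning of $G$ satisfies (1) for all $X\in[0,1]^n$. Then, in each of a set of copies covering at least $n/4$ nodes, the numbers*
$$
\varepsilon_v=s^{-1/2}\max_{\|x\|_\infty\le1}\bigl\|((T-\widetilde T)x)|_{V_v}\bigr\|_2
$$
*satisfy $\sum_v\varepsilon_v^2\le C(\Delta^2+1)\varepsilon^2M$.*

*Proof.* For $x\in[\frac12,1]^n$, the vectors $z=Tx$ and $\widetilde z=\widetilde Tx$ are nonnegative, and $\|z\|_2\ge\sqrt n/4$. Since
$$
\|zz^\top-\widetilde z\widetilde z^\top\|_F^2\ge\tfrac12\|z+\widetilde z\|_2^2\,\|z-\widetilde z\|_2^2,
$$
we get $\|z-\widetilde z\|_2\le6\varepsilon\sqrt n$. Any $x\in[-1,1]^n$ equals $4(\frac34\mathbf1+\frac14x)-3\cdot\mathbf1$, so $\|T-\widetilde T\|_{\infty\to2}\le42\varepsilon\sqrt n$.

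The square of this norm is additive over the copies. In at least half of them it is therefore at most $C\varepsilon^2Ms$.

In such a copy, color the cells with $\Delta^2+1$ colors so that cells of one color have disjoint closed neighborhoods. One signal then attains $\varepsilon_v$ on all cells of a given color. Summing over colors proves the claim. ∎

### A.2 Proof of Theorem 1(a)

It suffices to obtain error $C\varepsilon\|b\|_2$ and rescale $\varepsilon$. We construct fractional subgraphs $w$, $v$ and $u$ in turn, and then round. Put $\eta=\varepsilon^2$ and $\lambda=\varepsilon^{10}$.

**Step 1: Slow thinning.** Let $g$ be the $1$-majorant of $(\varepsilon^{-2}/d_i)_i$ in $A$. Then $Pg\le2g$ and $\sum_id_ig_i\le2n/\varepsilon^2$. Also $g_id_i\ge1$ for all $i$, and $g_id_i\ge\varepsilon^{-2}$ if $g_i<1$. Define
$$
r_i=g_i^{\varepsilon},\qquad w_{ij}=A_{ij}\max\{r_i,r_j\}.
$$
The inequality $x^\varepsilon\le1+\varepsilon x$ gives $r_id_i\le d^w_i\le(1+2\varepsilon)r_id_i$, and also
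$$
0\le\frac{w_{ij}}{\sqrt{r_id_i\,r_jd_j}}-S_{ij}\le\varepsilon S_{ij}\Bigl(\sqrt{g_j/g_i}+\sqrt{g_i/g_j}\Bigr).
$$
Lemma 1, with $Q_{ij}=A_{ij}g_j$ and $t_i=g_id_i$, bounds the norm of $(S_{ij}\sqrt{g_j/g_i})$ by $\sqrt2$. Hence $\|S_w-S\|_2\le C\varepsilon$.

**Step 2: Fast thinning.** Let $f_i=\min\{1,\lambda^{-1/\varepsilon}g_i/r_i\}$. If $f_i<1$, then $g_i<\lambda^{1/\varepsilon}$, and so $r_i<\lambda$. Therefore
$$
w_{ij}\le\lambda\ \text{ if }f_i,f_j<1,\qquad g_id_i\le f_id^w_i\le2\lambda^{-1/\varepsilon}g_id_i.\tag{2}
$$
Let $h$ be the $\varepsilon$-majorant of $\varepsilon^{-1}\sqrt{f+P_wf}$ in $w$. Define target degrees and new weights by
$$
t_i=h_i^2d^w_i,\qquad v_{ij}=w_{ij}\max\{h_ih_j,f_i,f_j\}.
$$
Since $h^2\ge f$, Lemma 2 and (2) give
$$
\min\{t_i,d^v_i\}\ge g_id_i\ge1,\qquad \sum_it_i\le C\varepsilon^{-6}\lambda^{-1/\varepsilon}n.\tag{3}
$$

Write $v_{ij}=w_{ij}h_ih_j+E_{ij}$. The excess $E_{ij}$ vanishes if $h_i=h_j=1$. If $h_i<1$, then
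$$
\sum_jE_{ij}\le d^w_i(f+P_wf)_i\le\varepsilon^2t_i.
$$
If $h_i=1$, then $d^v_i\le d^w_i=t_i$. Together with $P_wh\le(1+\varepsilon)h$, this shows that $d^v_i\le(1+2\varepsilon)t_i$ for all $i$.

Set $\bar S_{ij}=v_{ij}/\sqrt{t_it_j}$. The term $w_{ij}h_ih_j$ contributes exactly $S_w$ to $\bar S$. Applying Lemma 1 to the rows of $E$ with $h_i<1$, and to their transpose, gives $\|\bar S-S_w\|_2\le2\varepsilon$. Thus
$$
\|\bar S-S\|_2\le C\varepsilon.\tag{4}
$$

The actual degrees may fall short of their targets by $\delta_i=(t_i-d^v_i)_+$. In the sum
$$
t_i-d^v_i=\sum_jw_{ij}\bigl(h_i^2-\max\{h_ih_j,f_i,f_j\}\bigr),
$$
a term is positive only if $j\ne i$ and $f_i,f_j<1$. Scaling down the positive terms gives a matrix $q$, not necessarily symmetric, with $0\le q_{ij}\le\lambda$ and $\sum_jq_{ij}=\delta_i$. By (2), it is supported on edges with $v_{ij}\le\lambda$.

**Step 3: Ballast.** Put each node in a set $B$ independently with probability $\eta$, and let $\beta$ be the indicator of $B$. Define
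$$
a_{ij}=\eta^{-1}q_{ij}(1-\beta_i)\beta_j,\qquad
u_{ij}=v_{ij}+a_{ij}+a_{ji}+\eta^{-3}(q_{ij}+q_{ji})\beta_i\beta_j.
$$
Since $\lambda(1+2\eta^{-3})\le1$, we have $u\le A$. Also $|u|\le C\eta^{-3}\sum_it_i$.

For $i\notin B$, we have $d^u_i=d^v_i+Y_i$, where $Y_i=\eta^{-1}\sum_jq_{ij}\beta_j$. This variable has mean $\delta_i$ and variance at most $\lambda t_i/\eta$. Let
$$
R=\{i\notin B:\ |Y_i-\delta_i|\le\varepsilon t_i\}.
$$
Chebyshev's inequality and $t_i\ge1$ give
$$
\Pr(i\notin R)\le2\varepsilon^2,\qquad |d^u_i/t_i-1|\le3\varepsilon\ \text{ for }i\in R.\tag{5}
$$

Next put $Q_j=\sum_iq_{ij}$ and $Y'_j=\eta^{-1}\sum_iq_{ij}\beta_i$. Call $j$ *overloaded* if $Q_j>\eta^2$ and $Y'_j<Q_j/2$. By Chebyshev's inequality, this has probability at most $4\lambda/\eta^3=4\varepsilon^4$.

For $j\in B$, we have $d^u_j\ge\max\{1,\eta^{-2}Y'_j\}$ and $\sum_ia_{ij}\le Q_j/\eta$. For $j\notin B$, column $j$ of $a$ vanishes. Hence
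$$
\sum_ia_{ij}\le2\eta\,d^u_j\qquad\text{unless }j\text{ is overloaded}.\tag{6}
$$

**Step 4: The error.** Let $\Pi$ be the coordinate projection onto $R$, and let $\Pi'=I-\Pi$. Decompose
$$
S_u-\bar S=\Pi(S_u-\bar S)\Pi+(S_u-\Pi S_u\Pi)-(\bar S-\Pi\bar S\Pi).
$$
The first term has norm $O(\varepsilon)$ by (5), because $u=v$ on $R\times R$. The other two bracketed matrices are nonnegative, so their action on any admissible $F$ is bounded by their action on $b$. We have
$$
\|(\bar S-\Pi\bar S\Pi)b\|_2\le\|\Pi'\bar Sb\|_2+2\|\Pi'b\|_2,
$$
$$
\|(S_u-\Pi S_u\Pi)b\|_2\le\|\Pi'b\|_2+\|\Pi'S_u\Pi b\|_2.
$$
Since $\bar S$ is deterministic, (5) shows that every term except the last has expected square $O(\varepsilon^2)\|b\|_2^2$.

For the last term, note that $u_{ij}=v_{ij}+a_{ij}$ when $i\in R$. By (6) and Lemma 1, the columns of $a$ that are not overloaded contribute an operator of norm at most $\sqrt{2\eta}$. The remainder is $z_{ij}=v_{ij}+a_{ij}\mathbf 1[j\text{ overloaded}]$. As $z\le u$, Cauchy–Schwarz and (5) give
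$$
\sum_{j\notin R}\Bigl(\sum_{i\in R}\frac{z_{ij}b_i}{\sqrt{d^u_id^u_j}}\Bigr)^2
\le2\sum_i\frac{b_i^2}{t_i}\sum_j\Bigl(v_{ij}\mathbf 1[j\notin R]+\frac{q_{ij}}{\eta}\mathbf 1[j\text{ overloaded}]\Bigr).
$$
The right side has expectation at most $16\varepsilon^2\|b\|_2^2$. Thus some choice of $B$ gives $\|(S_u-\bar S)F\|_F\le C\varepsilon\|b\|_2$ for all admissible $F$.

**Step 5: Rounding.** If $g_i=1$, then $r_i=f_i=1$, and row $i$ of $u$ equals row $i$ of $A$. Otherwise $d^u_i\ge g_id_i\ge\varepsilon^{-2}$. Lemma 3 therefore applies to $u$. By (4) and Step 4, the resulting pruning has error at most $C\varepsilon\|b\|_2$. By (3), its size is at most $C\varepsilon^{-12-10/\varepsilon}n$. ∎

### A.3 Proof of Theorem 1(b)

Let $\delta=c\varepsilon^2$, and let $\mu_{ij}=\nu_iP_{ij}$, a probability measure on ordered pairs. Let $g$ be the $1$-majorant of $(\delta^{-2}n\nu_i/d_i+1/n)_i$ in $A$. Then
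$$
1/n\le g\le1,\qquad Pg\le2g,\qquad\sum_id_ig_i\le4n/\delta^2.
$$

**Step 1: Scales and heights.** For $U$ uniform in $[0,1)$, set $\kappa_i=\lfloor\delta\log(1/g_i)+U\rfloor$. Then
$$
\Pr(\kappa_j<\kappa_i)\le\delta\log_+(g_j/g_i)\le\delta g_j/g_i.
$$
We may therefore fix $U$ with $\mu\{\kappa_j<\kappa_i\}\le2\delta$. The number $\hat g_i=e^{-(\kappa_i-U)/\delta}$ depends only on $\kappa_i$ and lies in $[g_i,e^{1/\delta}g_i]$.

We now use Valiant's argument. Write the $\kappa_i$ with $\ell$ bits, where $2^\ell\le6\log n$. Classify pairs with $\kappa_i<\kappa_j$ by their most significant differing bit. Erase the $\lfloor\delta\ell\rfloor$ bit positions whose classes have least $\mu$-mass, and let $y_i$ be the integer formed by the remaining bits of $\kappa_i$. Pairs in the other classes keep their order, so
$$
0\le y_i\le12(\log n)^{1-\delta},\qquad\mu\{\kappa_i<\kappa_j,\ y_i\ge y_j\}\le\delta.
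$$

Call an adjacent ordered pair $(i,j)$ *served* if $\kappa_i=\kappa_j$, or if $\kappa_i<\kappa_j$ and $y_i<y_j$. Unserved pairs have $\mu$-mass at most $3\delta$.

**Step 2: Sampling.** Put
$$
\Lambda=e^{1/\delta}/\delta,\qquad r_i=\min\{1,\hat g_i\Lambda^{y_i}\},\qquad t_i=r_id_i.
$$
Keep each non-loop edge independently, with probability $r_i$ if $(i,j)$ is served, and with probability $0$ if neither orientation is served. If both are served, then $r_i=r_j$, so this is well defined. The expected size is at most
$$
n+2\sum_it_i\le n\exp\bigl(C\delta^{-1}(\log n)^{1-\delta}\bigr).
$$
If $r_i<1$, then $g_i\le r_i<1$, and hence
$$
\nu_i/t_i\le\delta^2/n.\tag{7}
$$

**Step 3: The error.** Let $\hat P_{ij}=\widetilde A_{ij}/t_i$. Write $\hat P-P=E+E'$, where $E$ is the part on served non-loop pairs.

Suppose $(i,j)$ is unserved but its edge can be kept. Then $y_j<y_i$ and $\mathbb E\hat P_{ij}=P_{ij}r_j/r_i$. The ratio $r_j/r_i$ is at most $1$ if $r_i=1$, and at most $\delta g_j/g_i$ otherwise. These entries of $\hat P$ therefore have expected $\nu$-weighted sum at most $3\delta+2\delta$. The unserved entries of $P$ contribute at most $3\delta$, and the loops at most $\delta^2$ by (7). Hence
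$$
\mathbb E\sum_{i,j}\nu_i|E'_{ij}|\le9\delta.
$$

Rows of $E$ with $r_i=1$ vanish. For fixed sign vectors $x,x'$, the expression $\sum_{i,j}\nu_ix_iE_{ij}x'_j$ is a sum of independent centered variables, one per edge. By (7), each is bounded by $2\delta^2/n$, and their total variance is at most $2\delta^2/n$. Bernstein's inequality bounds the probability that the sum exceeds $4\delta$ by $e^{-3n}$. A union bound over the $4^n$ sign choices costs at most $1/5$.

By Markov's inequality, there is an outcome in which all these sums are at most $4\delta$, and in which the size and $\sum\nu_i|E'_{ij}|$ are at most three times their expectations. By (F2), for every admissible $F$,
$$
\sum_i\nu_i\|((\hat P-P)F)_i\|_2\le C\delta.
$$

Taking $F=\mathbf1$ gives $\sum_i\nu_i|\widetilde d_i/t_i-1|\le C\delta$. Since $(\hat PF)_i=(\widetilde d_i/t_i)(\widetilde PF)_i$, the displayed bound also holds for $\widetilde P$, with twice the constant. Each row of $(\widetilde P-P)F$ has norm at most $2$, so the weighted sum of squares is at most $4C\delta\le\varepsilon^2$. ∎

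### A.4 Proof of Theorem 2

**The case $T=S$.** Apply Theorem 1(a) with $b=\sum_{k\ge0}2^{-k}S^k\mathbf1$. Then $b\ge\mathbf1$, $Sb\le2b$ and $\|b\|_2\le2\sqrt n$. By induction, row $i$ of each dense signal $S^jH^{(k)}$, for $j\le\deg p_k$, has norm at most $C_{\rm net}b_i$. The identity
$$
S^r-\widetilde S^r=\sum_{j<r}\widetilde S^{\,r-1-j}(S-\widetilde S)S^j
$$
and $\|\widetilde S\|_2\le1$ then give $\|(p_k(S)-p_k(\widetilde S))H^{(k)}\|_F\le C_{\rm net}\varepsilon\sqrt n$. Consequently,
$$
\|H^{(k+1)}-\widetilde H^{(k+1)}\|_F\le C_{\rm net}\bigl(\varepsilon\sqrt n+\|H^{(k)}-\widetilde H^{(k)}\|_F\bigr).
$$
Iterating proves the embedding bound.

**The case $T=P$.** Apply Theorem 1(b) with $\nu=\frac1n\sum_{k\ge0}2^{-k-1}\mathbf1^\top P^k$, and write $\|F\|_\nu^2=\sum_i\nu_i\|F_i\|_2^2$. Since $\nu P\le2\nu$, Jensen's inequality gives $\|PF\|_\nu\le\sqrt2\|F\|_\nu$.

The sparse signals $\widetilde P^j\widetilde H^{(k)}$ have rows of norm at most $C_{\rm net}$. We telescope in the opposite order,
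$$
P^r-\widetilde P^r=\sum_{j<r}P^{r-1-j}(P-\widetilde P)\widetilde P^j,
$$
and obtain
$$
\|H^{(k+1)}-\widetilde H^{(k+1)}\|_\nu\le C_{\rm net}\bigl(\varepsilon+\|H^{(k)}-\widetilde H^{(k)}\|_\nu\bigr).
$$
The embedding bound follows because $\nu_i\ge1/(2n)$.

In both cases $\|Z\|_F,\|\widetilde Z\|_F\le C_{\rm net}\sqrt n$. The Gram bound follows, as in [11], from $ZZ^\top-\widetilde Z\widetilde Z^\top=Z(Z-\widetilde Z)^\top+(Z-\widetilde Z)\widetilde Z^\top$. ∎

### A.5 Proof of Proposition 2

The vertices are the integers $0,\dots,N$ and the *leaves* $\frac12,\frac32,\dots,N-\frac12$. For each dyadic interval $I=[l,r]\subseteq[0,N]$ of length at least $1$, and each leaf $a\in I$, add arcs $l\to a$ and $a\to r$. This gives $2N(\ell+1)$ arcs.

Delete at most $kN$ arcs. Let $h(x)\in\{1,\dots,L\}$ be the number of vertices on a longest remaining path ending at $x$, where $L$ is the largest such number. For $I=[l,r]$, put $J(I)=\{y:h(l)<y<h(r)\}$. If $a\in I$ and $h(a)\notin J(I)$, then an arc belonging to $(I,a)$ was deleted. There are therefore at most $kN$ such pairs.

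Call $I$ *ordered* if $|I|\ge2$ and its midpoint $m$ satisfies $h(l)\le h(m)\le h(r)$. Otherwise call it *singular*. The halves $I_0,I_1$ of an ordered interval have disjoint sets $J(I_0),J(I_1)\subseteq J(I)$. A singular interval of length at least $2$ has a half whose set $J$ is empty. Hence
$$
\sum_{I\text{ singular}}|I|\le(1+2k)N.
$$

Define
$$
\phi(I)=\sum_{I'\subseteq I,\ I'\text{ singular}}\bigl(|I'|/|I|\bigr)^2.
$$
Summing a geometric series over the ancestors of each $I'$ gives
$$
\sum_I|I|\,\phi(I)\le(2+4k)N.\tag{8}
$$

For an integer $y$, let $c_y(I)=4\phi(I)+(\log4)\mathbf 1[y\notin J(I)]$, and set
$$
\Phi_y(I)=\sum_{\text{leaves }a\in I}\exp\Bigl(-\sum_{I':\,a\in I'\subseteq I}c_y(I')\Bigr).
$$
For $|I|\ge2$, we have $\Phi_y(I)=e^{-c_y(I)}(\Phi_y(I_0)+\Phi_y(I_1))$.

We claim that $\Phi_y(I)\le1$ always, and that $\Phi_y(I)\le\phi(I)$ when $y\notin J(I)$. We argue by induction on $|I|$.

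- If $I$ is singular, then $\phi(I)\ge1$, so $\Phi_y(I)\le2e^{-4}\le1\le\phi(I)$. This includes the base case.
- If $I$ is ordered and $y\notin J(I)$, then $y$ lies in neither $J(I_0)$ nor $J(I_1)$. Since $\phi(I)=\frac14(\phi(I_0)+\phi(I_1))$, we get $\Phi_y(I)\le\min\{\frac12,\phi(I)\}$.
- If $I$ is ordered and $y\in J(I)$, then $y$ misses at least one of $J(I_0),J(I_1)$. Hence $\Phi_y(I)\le e^{-4\phi(I)}(1+4\phi(I))\le1$.

Sum the bound $\Phi_y([0,N])\le1$ over $y=1,\dots,L$, and keep only the terms with $y=h(a)$. Jensen's inequality and (8) give
$$
L\ge\sum_a\exp\Bigl(-\sum_{I\ni a}c_{h(a)}(I)\Bigr)\ge N\exp\bigl(-4(2+4k)-k\log4\bigr)\ge Ne^{-8-18k}.\qquad∎
$$

### A.6 Proofs of Theorem 3 and Proposition 1

The upper bounds follow from Theorem 2 after rescaling $\varepsilon$. For $T=P$ and large $n$, the factor $C\varepsilon^{-2}$ is absorbed by decreasing $c$. For the lower bounds, it suffices to bound the size per node in each copy supplied by Lemma 4.

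**Lower bound for $S$.** Let $G_0$ have cells $V_0,\dots,V_\ell$ of size $s=64\cdot2^\ell$, where $\ell=\lfloor c\,\varepsilon^{-1}\log\varepsilon^{-1}\rfloor$. Join $V_k$ to $V_{k+1}$ by a $(64\cdot2^k)$-expander.

Degrees are constant on cells and at least $65$, and they differ by a factor of at most $3$ between adjacent cells. In particular $S\mathbf1\ge\frac12$. Lemma 4 gives $\sum_k\varepsilon_k^2\le C\varepsilon^2\ell$, and hence $\sum_k\varepsilon_k\le C\varepsilon\ell$.

Put $h_i=(\widetilde d_i/d_i)^{1/2}\in(0,1]$. Since $\widetilde S$ fixes the vector $\widetilde d^{1/2}$,
$$
h-Ph=D^{-1/2}(\widetilde S-S)D^{1/2}h,\qquad D=\operatorname{diag}(d).\tag{9}
$$
Let $\|\cdot\|_k$ denote the root mean square on $V_k$, and let $x_k$ be the mean of $h$ on $V_k$. Loops are kept, so $x_0\ge65^{-1/2}\ge\frac19$.

*Variation within cells.* By (9) and $h\le1$, we have $\|h-Ph\|_k\le2\varepsilon_k$. Put $\omega_k=\|h-x_k\|_k$. The operator $P$ preserves both the functions that are constant on cells and the functions with mean zero on every cell. The expander bound therefore gives
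$$
\omega_k\le2\varepsilon_k+\tfrac1{65}\omega_k+\tfrac14(\omega_{k-1}+\omega_{k+1}),
$$
where terms for nonexistent cells are zero. Thus $\sum_k\omega_k^2\le25\sum_k\varepsilon_k^2$. For small $\varepsilon$, all $\omega_k$ and $\varepsilon_k$ are consequently at most $\varepsilon^{1/4}$.

*Variation between cells.* Average (9) over $V_k$. Up to a factor in $[\frac{64}{65},1]$, the left side becomes $x_k-\frac13x_{k-1}-\frac23x_{k+1}$ for $0<k<\ell$, and $x_0-x_1$ for $k=0$.

On the right side, use symmetry to move $\widetilde S-S$ onto $\mathbf1_{V_k}$. The result is at most $2\sum_{|j-k|\le1}\varepsilon_j\|h\|_j$ in absolute value. With $x_{-1}=x_0$, we obtain
$$
|x_{k+1}-x_k|\le\tfrac12|x_k-x_{k-1}|+4\sum_{|j-k|\le1}\varepsilon_j\|h\|_j\qquad(0\le k<\ell).\tag{10}
$$

Set $y_k=x_k+\varepsilon^{1/4}$, so that $\|h\|_k\le y_k$. Let $\rho_k=|y_{k+1}/y_k-1|$ and $\alpha_k=\sum_{|j-k|\le1}\varepsilon_j\le\frac1{100}$. If $\rho_{k-1}\le\frac14$, then $y_{k-1}\le\frac43y_k$, and (10) gives $\rho_k\le\frac23\rho_{k-1}+4\alpha_k(\frac43+\rho_k)$. Hence
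$$
\rho_k\le0.7\rho_{k-1}+6\alpha_k\le\tfrac14.
$$
Since $\rho_{-1}=0$, this holds for all $k<\ell$ by induction, and $\sum_k\rho_k\le C\varepsilon\ell$. For small $c$,
$$
y_\ell\ge y_0e^{-2\sum_k\rho_k}\ge\tfrac19\varepsilon^{1/8}.
$$
Therefore $x_\ell\ge\varepsilon^{1/4}$ for small $\varepsilon$.

The pruned degrees in $V_\ell$ sum to at least $s2^\ell x_\ell^2$. The size per node is thus at least $2^\ell\sqrt\varepsilon/(\ell+1)=\exp(\Omega(\varepsilon^{-1}\log\varepsilon^{-1}))$. ∎

**Lower bound for $P$.** Start with the DAG of Proposition 2, with $N=2^\ell$ and $k=C_1\varepsilon^2\ell$ for a large absolute constant $C_1$. Subdivide every arc to make it simple, and apply (F4). Then replace the arcs leaving each vertex by a binary out-tree. This preserves robustness, because a deleted tree vertex can be charged to its root.

We obtain a DAG $\Gamma$ with $M\le CN\ell$ vertices and total degree at most an absolute constant $\Delta$. For large $\ell$, deleting any set of at most $kN/5$ vertices from $\Gamma$ leaves a path on $L\ge e^{-8-18k}N$ vertices. Number the vertices $1,\dots,M$ in topological order.

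Put $\theta=1/(16(\Delta+1))$, and let $\Lambda$ be the least power of two with $\Lambda\ge4/\theta$. Define $G_0$ as follows.

- Each vertex $v$ of $\Gamma$ becomes a cell $V_v$ of size $s=64\Lambda^M$, partitioned into cliques of size $64\Lambda^v$.
- Each arc $u\to v$ becomes a $(64\Lambda^u)$-expander between $V_u$ and $V_v$.

Degrees in $V_v$ lie between $64\Lambda^v$ and $(\Delta+1)64\Lambda^v$.

In a copy supplied by Lemma 4, call $v$ *good* if $\varepsilon_v\le1/\Lambda$. At most $C\varepsilon^2M$ vertices are not good, and this is at most $kN/5$ when $C_1$ is large. Some path on $L$ vertices therefore consists of good vertices.

Let $t_v\ge1$ be a median of the pruned degrees in $V_v$. We show that $t_v\ge2t_u$ for every arc $u\to v$ between good vertices.

Choose $U\subseteq V_u$ and $U'\subseteq V_v$, each of size $s/2$, with $\widetilde d\ge t_u$ on $U$ and $\widetilde d\le t_v$ on $U'$. By the expander mixing lemma, $G_0$ has at least $64\Lambda^us/8$ edges between these sets. Thus $\sum_{i\in U}(P\mathbf1_{U'})_i\ge2\theta s$. Since $u$ is good, the number $\widetilde e$ of retained edges between them satisfies
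$$
\widetilde e\ge t_u\sum_{i\in U}(\widetilde P\mathbf1_{U'})_i\ge t_u(2\theta s-s/\Lambda)\ge\theta s\,t_u.
$$
In the other direction, $P\mathbf1_U\le1/\Lambda$ on $V_v$. Since $v$ is good,
$$
\widetilde e\le t_v\sum_{j\in U'}(\widetilde P\mathbf1_U)_j\le2s\,t_v/\Lambda.
$$
Hence $t_v\ge\theta\Lambda t_u/2\ge2t_u$.

The last cell on the path has median degree at least $2^{L-1}$, so the size per node is at least $2^L/(4M)$.

Finally, $\log(Ms)\le C\ell2^\ell$. Choose the largest $\ell$ for which this bound is at most $\log n$. Then $N\ge c\log n/\log\log n$, $M\le C\log n$, and $L\ge cN^{1-C\varepsilon^2}$. For $n\ge n_0(\varepsilon)$, after increasing $C$, the pruning has size at least $n\exp((\log n)^{1-C\varepsilon^2})$. ∎

**Proof of Proposition 1.** Use the graph from the lower bound for $S$, now with $\ell=\lfloor c/\varepsilon\rfloor$. Let $X$ encode the cell index modulo $3$, with isolated nodes in class $0$.

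Take $W\in3^{-1/2}[\frac12,1]^3$ in the argument of Lemma 4. This shows that $\|(S-\widetilde S)x\|_2\le C\varepsilon\sqrt n$ for each of the three columns $x$ of $X$. Redefine $\varepsilon_j$ as a maximum over these three signals only. In at least half of the copies, $\sum_j\varepsilon_j\le C\varepsilon\ell$.

If $|j-k|\le1$, then $(S-\widetilde S)\mathbf1_{V_k}$ agrees on $V_j$ with the error on column $k\bmod3$. So (10) still holds. Using $\|h\|_j\le1$ and summing over $k$ gives $|x_\ell-x_0|\le C\varepsilon\ell\le\frac1{18}$ for small $c$. Thus $x_\ell\ge\frac1{18}$, and the size per node is at least $c2^\ell/(\ell+1)=e^{\Omega(1/\varepsilon)}$. ∎
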